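\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Tsp}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{From gradient flow to mean-field ODEs without a PDE:\\ a short proof for two-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arnaboldi, Stephan, Krzakala and Loureiro showed that the risk of a wide two-layer network, trained on Gaussian data in the teacher-student model, is tracked by ODEs with $k+1$ variables per neuron, where $k$ is the width of the teacher. We give a short and self-contained proof of their theorem. A solution of the reduced ODEs defines a network in which every neuron keeps its initial direction orthogonal to the teacher. These directions are independent, so one application of McDiarmid's inequality and one of Gr\"onwall's lemma compare this network with the trained one. No infinite-width limit is taken. The bound has explicit constants, has no logarithmic factor, and needs no tail condition on the initialisation. The same argument gives the high-dimensional version of the theorem.
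\end{abstract}

\section{Introduction}

When a two-layer network with $p$ hidden units learns a teacher with $k$ hidden units from Gaussian inputs in $\R^d$, its risk depends only on the inner products between weight vectors. For small learning rates these \emph{overlaps} follow closed ODEs, which go back to Saad and Solla \cite{saad} and were justified in \cite{goldt,veiga}. The number of overlaps grows like $p^2$. The main theorem of Arnaboldi, Stephan, Krzakala and Loureiro \cite[Theorem 3.2]{askl} says that most of them can be discarded. It suffices to follow, for each neuron, its $k$ overlaps with the teacher and the norm of its orthogonal component. Up to time $T$, and with probability at least $1-e^{-z^2}$, the resulting error on the risk is at most
\begin{equation}\label{eq:original}
Ce^{CT}\,\frac{\sqrt{\log(pT)}+z}{\sqrt p}.
\end{equation}

This statement compares two finite systems of ODEs, but its proof passes through infinite width. The network is first compared with a PDE on $\R^d$, using the propagation-of-chaos estimates of \cite[Propositions 13--16]{mei19}. An invariance result \cite[Proposition 2.1]{hajjar} turns this PDE into a PDE on $\R^{k+1}$. The arguments of \cite{mei19} are then invoked again to return to finitely many particles, whose equations are finally matched with the reduced ODEs.

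Here we compare the two finite systems directly. Our \textbf{main contributions} are the following.
\begin{itemize}
\item We prove the theorem of \cite{askl} in three short steps: a reflection argument, a Gr\"onwall estimate, and a tail bound for a single real random variable. The proof uses no PDE, no propagation-of-chaos theorem, no time discretisation and no union bound.
\item The statement obtained (Theorem \ref{thm:main}) is somewhat stronger. The logarithm in \eqref{eq:original} disappears, one event serves for all $T$, and the initial weights need not be subgaussian or identically distributed.
\item With one more lemma, the same steps prove the high-dimensional approximation \cite[Theorem 3.5]{askl} (Theorem \ref{thm:hd}).
\end{itemize}

\paragraph{Related work ---}
Coupling interacting particles to independent ones and applying Gr\"onwall's lemma is a classical method \cite{sznitman}. It was used for two-layer networks in \cite{mei18,mei19}, and has been extended to long times under decay assumptions on the loss \cite{glasgow}. In those works the independent particles follow the infinite-width limit. Reductions of that limit by symmetry appear in \cite{mei18,abbe,hajjar}, and \cite{maass} relates it to the training of group-averaged models.

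Two works are closer to our approach. Berthier, Montanari and Zhou \cite{berthier} eliminate the student-student overlaps at the level of ODEs, for a single-index target, spherical weights and large $d$. Zhou, Xu, Du and Fazel \cite{zhou} compare a finite network with its symmetrisation under a finite group of sign changes and permutations, in order to study orthogonal multi-index targets. The idea of replacing the infinite-width reference by a symmetrised finite one is thus already in \cite{zhou}. Our observation is that the reduced ODEs of \cite{askl} themselves supply such a reference, with conditionally independent neurons. Finally, controlling the $L^2$ norm of a random network by its second moment and McDiarmid's inequality is standard for random features \cite{rahimi,ema}; we apply this to a weighted supremum over time. We know of no earlier proof of the finite-$d$ theorem other than the one in \cite{askl}.

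\section{Setting}

We use the model of \cite{askl}, with inputs multiplied by $\sqrt d$ and weights divided by $\sqrt d$. This leaves the overlaps and their equations unchanged. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mathcal N(0,I_d))$.

\paragraph{Data model:}
The input is $x\sim\mathcal N(0,I_d)$, and the label is $f^\star(x)$ plus independent centred Gaussian noise of variance $\Delta$. With $\sigma_w(x)=\sigma(w\cdot x)$, the teacher and the student are
\[
f^\star(x)=\frac1k\sum_{r=1}^k\sigma^\star(w^\star_r\cdot x),\qquad f_W=\frac1p\sum_{i=1}^p\sigma_{w_i}.
\]
The matrices $W^\star$ and $W$ have rows $w_r^\star$ and $w_i$. As in \cite{askl}, the $w^\star_r$ are linearly independent. Let $\Tsp$ be their span, $w^\perp$ the projection of $w$ on $\Tsp^\perp$, and $\mathbb S$ the unit sphere of $\Tsp^\perp$. Let $G$ be the group of orthogonal maps that fix $\Tsp$ pointwise. We take $d>k$; for $d=k$ there are no orthogonal components and the reduction is exact.

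\paragraph{Training dynamics:}
The weights follow the population gradient flow of the square loss, on the mean-field time scale:
\begin{equation}\label{eq:gf}
\dot w_i=b(w_i,f^\star-f_W),\qquad b(w,h):=\E_x\big[\sigma'(w\cdot x)\,h(x)\,x\big].
\end{equation}

\paragraph{Technical assumptions:}
\begin{assump}\label{as:act}
The function $\sigma$ is twice differentiable, and $|\sigma|,|\sigma'|,|\sigma''|,|\sigma^\star|\le K$ for some $K\ge1$.
\end{assump}
\begin{assump}\label{as:init}
The vectors $w_1(0),\dots,w_p(0)$ are independent, and each has a $G$-invariant law.
\end{assump}
The first is Assumption 2 of \cite{askl}. The second is weaker than their Assumption 3, which asks for i.i.d.\ weights with an orthogonally invariant, $K^2/d$-subgaussian law.

\section{The reduced equations and their accuracy}

\subsection{Main concepts}

\paragraph{Overlaps:}
The fields $\lambda=Wx$ and $\lambda^\star=W^\star x$ are jointly Gaussian, with covariance
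\[
\Omega(W)=\begin{pmatrix}Q&M\\M^\top&P\end{pmatrix}
=\begin{pmatrix}WW^\top&WW^{\star\top}\\W^\star W^\top&W^\star W^{\star\top}\end{pmatrix}.
\]
For $(\lambda,\lambda^\star)\sim\mathcal N(0,\Omega)$, set $\lambda^\perp=\lambda-MP^{-1}\lambda^\star$ and $\mathcal E=\frac1k\sum_r\sigma^\star(\lambda_r^\star)-\frac1p\sum_j\sigma(\lambda_j)$, and define
\begin{equation}\label{eq:psi}
\begin{aligned}
\Psi^{(\mathrm M)}_{ir}(\Omega)&=\E[\sigma'(\lambda_i)\lambda^\star_r\,\mathcal E],
&\Psi^{(\mathrm{GF})}_{ij}(\Omega)&=\E[(\sigma'(\lambda_i)\lambda_j+\sigma'(\lambda_j)\lambda_i)\,\mathcal E],\\
\Psi^{\perp}_{ii}(\Omega)&=2\,\E[\sigma'(\lambda_i)\lambda^\perp_i\,\mathcal E],
&\Risk(\Omega)&=\tfrac12\E[\mathcal E^2]+\tfrac\Delta2 .
\end{aligned}
\end{equation}
At $\Omega=\Omega(W)$, with $b_i=b(w_i,f^\star-f_W)$, these definitions read
\begin{equation}\label{eq:dict}
\Psi^{(\mathrm M)}_{ir}=w_r^\star\cdot b_i,\quad
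\Psi^{(\mathrm{GF})}_{ij}=w_j\cdot b_i+w_i\cdot b_j,\quad
\Psi^\perp_{ii}=2w_i^\perp\cdot b_i,\quad
\Risk=\tfrac12\|f^\star-f_W\|^2+\tfrac\Delta2.
\end{equation}
Hence the overlap matrix $\Omega(t):=\Omega(W(t))$ of the flow \eqref{eq:gf} is the solution of
\begin{equation}\tag{GF-ODE}\label{eq:gfode}
\dot M=\Psi^{(\mathrm M)}(\Omega),\qquad \dot Q=\Psi^{(\mathrm{GF})}(\Omega).
\end{equation}

\paragraph{Reduced parameters:}
The reduced state is $\tilde\Theta=(M,q)\in\R^{p\times k}\times[0,\infty)^p$. Let $\Xi$ be a symmetric random matrix with unit diagonal, whose entries above the diagonal are independent copies of $g\cdot g'$, for $g,g'$ independent and uniform on $\mathbb S$. Let $\tilde\Omega$ be the matrix with blocks $\tilde Q,M,P$, where
\[
\tilde Q_{ij}=(MP^{-1}M^\top)_{ij}+\sqrt{q_iq_j}\;\Xi_{ij}.
\]
The mean-field ODEs of \cite{askl} and their risk are
\begin{equation}\tag{MF-ODE}\label{eq:mfode}
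\dot M=\E_\Xi\,\Psi^{(\mathrm M)}(\tilde\Omega),\qquad
\dot q_i=\E_\Xi\,\Psi^\perp_{ii}(\tilde\Omega),\qquad
\Risk(\tilde\Theta):=\E_\Xi\,\Risk(\tilde\Omega).
\end{equation}
They start from the values given by the network: $M(0)=W(0)W^{\star\top}$ and $q_i(0)=|w_i(0)^\perp|^2$.

Once $\mathcal E$ is expanded, each term in \eqref{eq:psi} involves $\lambda^\star$ and at most two student fields. The expectations in \eqref{eq:mfode} are understood term by term, as in \cite[Appendix C]{askl}; the relevant submatrices of $\tilde\Omega$ are covariance matrices even if $\tilde\Omega$ is not. In particular, \emph{only the marginal law of each $\Xi_{ij}$ matters}. Existence and uniqueness of solutions are implicit in the statement of \cite{askl}. For completeness we check them in Appendix \ref{app:wp}.

\subsection{The overparametrised regime}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:act} and \ref{as:init}, let $\Omega(t)$ solve \eqref{eq:gfode} and let $\tilde\Theta(t)$ solve \eqref{eq:mfode}. For every $z\ge0$, with probability at least $1-e^{-z^2}$,
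\[
\sup_{t\in[0,T]}\big|\Risk(\Omega(t))-\Risk(\tilde\Theta(t))\big|\le 10K^4e^{4K^2T}\,\frac{1+z}{\sqrt p}\qquad\text{for all }T\ge0 .
\]
\end{theorem}

The complete proof is in Appendix \ref{app:main}. We condition on $\tilde\Theta(0)$, which makes the whole reduced trajectory deterministic. What remains random is the direction $g_i\in\mathbb S$ of each $w_i(0)^\perp$. Let $v_i(t)$ be the vector with the reduced coordinates prescribed by $\tilde\Theta(t)$ and with this frozen direction. The paths $v_i$ are independent and start at $w_i(0)$. Moreover, $v_i$ obeys \eqref{eq:gf} with every other neuron replaced by its mean. So the error in all $p$ equations is governed by one quantity, the $L^2$ distance between the network $f_V$ and its mean.

\begin{remark}
Theorem \ref{thm:main} gives \eqref{eq:original} as soon as $pT\ge2$, since then $1\le\sqrt{\log(pT)/\log2}$. For $p=1$ the two systems coincide. This covers all $p$ and all $T\ge1$, the range of horizons in \cite[Theorem 1]{mei19}. For shorter horizons the logarithm in \eqref{eq:original} can be negative, and we read it as $\log\max(pT,2)$.
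\end{remark}

\subsection{The high-dimensional limit}

Let $\bar\Omega$ be the matrix $\tilde\Omega$ with $\Xi$ replaced by the identity. The high-dimensional equations of \cite{askl} for $\bar\Theta=(M,q)$, with the same initial condition, are
\begin{equation}\tag{HDMF-ODE}\label{eq:hdode}
\dot M=\Psi^{(\mathrm M)}(\bar\Omega),\qquad \dot q_i=\Psi^\perp_{ii}(\bar\Omega),\qquad \Risk(\bar\Theta):=\Risk(\bar\Omega).
\end{equation}

\begin{theorem}\label{thm:hd}
Under Assumptions \ref{as:act} and \ref{as:init}, for every $z\ge0$, with probability at least $1-e^{-z^2}$,
\[
\sup_{t\in[0,T]}\big|\Risk(\Omega(t))-\Risk(\bar\Theta(t))\big|\le 10K^4e^{4K^2T}\Big(\frac{1+z}{\sqrt p}+\frac1{\sqrt{d-k}}\Big)\qquad\text{for all }T\ge0 .
\]
If the $w_i(0)$ are i.i.d.\ and orthogonally invariant with $\E|w_i(0)|^2\le L^2$, the same holds with right-hand side $Ce^{CT}\big((1+z)/\sqrt p+1/\sqrt d\big)$, where $C$ depends only on $K$ and $L$.
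\end{theorem}

The subgaussian assumption of \cite{askl} gives $L=O(K)$, so this contains their Theorem 3.5, with a constant independent of $k$. The proof is in Appendix \ref{app:hd}.

\section{Conclusion}

The mean-field ODEs of \cite{askl} describe a network of width $p$ whose neurons are independent given their initial reduced coordinates. This network can serve directly as the reference in a coupling argument, and no infinite-width object is needed. As in the original theorem, the bound grows exponentially with the horizon; we make no claim beyond times of order $\log p$.

\newpage
\appendix

\section{Coupling at finite width: proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Preliminaries}
We use McDiarmid's inequality \cite{mcdiarmid}: if $Z$ is a function of $p$ independent variables, and changing any one of them changes $Z$ by at most $c$, then
\begin{equation}\label{eq:mcd}
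\mathbb P\big(Z>\E Z+cz\sqrt{p/2}\big)\le e^{-z^2}\qquad(z\ge0).
\end{equation}
We also use that, for functions $h,\tilde h$ bounded in absolute value by $2K$,
\begin{equation}\label{eq:lip}
\|\sigma_w-\sigma_v\|\le K|w-v|,\qquad |b(w,h)|\le2K^2,\qquad
|b(w,h)-b(v,\tilde h)|\le2K^2|w-v|+K\|h-\tilde h\|.
\end{equation}
The first bound holds because $\E(a\cdot x)^2=|a|^2$. For the other two, take the inner product with a unit vector $e$ and apply Cauchy--Schwarz, using $\E(e\cdot x)^2=1$ and $|\sigma'|,|\sigma''|\le K$.

By Assumption \ref{as:init}, $w_i(0)^\perp=\sqrt{q_i(0)}\,g_i$, where $g_1,\dots,g_p$ are independent, uniform on $\mathbb S$, and independent of $\tilde\Theta(0)$. (If $q_i(0)=0$, draw $g_i$ afresh.) We condition on $\tilde\Theta(0)$ throughout, and write $\E_g$ for the expectation over the $g_i$.

Let $(M,q)=\tilde\Theta(t)$. Let $u_i(t)$ be the vector of $\Tsp$ with $u_i\cdot w_r^\star=M_{ir}$ for all $r$, and let $\rho_i(t)=\sqrt{q_i}$. These are deterministic. Define
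\begin{equation}\label{eq:defs}
v_i=u_i+\rho_ig_i,\qquad s_i=\E_g\sigma_{v_i},\qquad \bar f=\frac1p\sum_js_j,\qquad
h_i=f^\star-\frac1p\sigma_{v_i}-\frac1p\sum_{j\ne i}s_j .
\end{equation}
Let $V$ have rows $v_i$. Then $V(0)=W(0)$ and $|h_i|\le2K$.

\paragraph{Step 1: the equation of the frozen network}
We claim that
\begin{equation}\label{eq:frozen}
\dot v_i=b(v_i,h_i).
\end{equation}
Since only the marginals of $\Xi$ matter, we may take $\Xi_{ij}=g_i\cdot g_j$, and then $\tilde\Omega=\Omega(V)$. Apply \eqref{eq:dict} and average over the $g_j$ with $j\ne i$. As $b$ is linear in its second argument, \eqref{eq:mfode} becomes
\begin{equation}\label{eq:avg}
w_r^\star\cdot\dot u_i=\E_g\big[w_r^\star\cdot B_i(g_i)\big],\qquad
\dot q_i=2\rho_i\,\E_g\big[g_i\cdot B_i(g_i)\big],
\end{equation}
where $B_i(g_i)$ denotes $b(v_i,h_i)$ as a function of $g_i$.

The functions $f^\star$ and $s_j$ are $G$-invariant, so the change of variable $x\mapsto Ox$ gives $B_i(Og)=OB_i(g)$ for $O\in G$. Choose $O$ equal to the identity on $\Tsp\oplus\R g$ and to minus the identity on its orthogonal complement. This shows that $B_i(g)\in\Tsp\oplus\R g$. Since $G$ is transitive on $\mathbb S$,
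\[
B_i(g)=\alpha_i+\beta_ig,\qquad\text{with $\alpha_i\in\Tsp$ and $\beta_i\in\R$ independent of $g$.}
\]
Thus \eqref{eq:avg} says that $\dot u_i=\alpha_i$ and $\dot q_i=2\rho_i\beta_i$. By \eqref{eq:lip},
\begin{equation}\label{eq:beta}
|\beta_i|=\tfrac12|B_i(g)-B_i(-g)|\le3K^2\rho_i .
\end{equation}
Hence $|\dot q_i|\le6K^2q_i$, so either $q_i$ never vanishes, or $q_i$ and $\beta_i$ vanish identically. In both cases $\dot\rho_i=\beta_i$, which proves \eqref{eq:frozen}.

\paragraph{Step 2: comparison}
Fix $T$, and set
\[
D(t)=\max_i|w_i(t)-v_i(t)|,\qquad \delta_T=\frac{2K}p+\sup_{t\le T}\|f_V-\bar f\|,\qquad y(t)=KD(t)+\delta_T .
\]
For $t\le T$, the identity $h_i=f^\star-\bar f-(\sigma_{v_i}-s_i)/p$ and the bound $\|f_W-f_V\|\le KD$ give
\begin{equation}\label{eq:resid}
\|(f^\star-f_W)-h_i\|\le\|f_W-\bar f\|+\frac{2K}p\le y .
\end{equation}
By \eqref{eq:gf}, \eqref{eq:frozen} and \eqref{eq:lip}, we get $|\dot w_i-\dot v_i|\le2K^2D+Ky\le3Ky$. Since $D(0)=0$, it follows that $y(t)\le\delta_T+3K^2\int_0^ty$. Gr\"onwall's lemma gives $y(t)\le\delta_Te^{3K^2t}$.

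The neurons $\sigma_{v_j}$ are independent and bounded by $K$, and $\E_gf_V=\bar f$. So the bias-variance decomposition of $\Risk(\tilde\Theta)=\frac12\E_g\|f^\star-f_V\|^2+\frac\Delta2$ yields
\begin{equation}\label{eq:bv}
0\le\Risk(\tilde\Theta)-\tfrac12\|f^\star-\bar f\|^2-\tfrac\Delta2\le\frac{K^2}{2p}.
\end{equation}
Both $\|f^\star-f_W\|$ and $\|f^\star-\bar f\|$ are at most $2K$. Using \eqref{eq:resid} again, we obtain for $t\le T$
\begin{equation}\label{eq:det}
\big|\Risk(\Omega(t))-\Risk(\tilde\Theta(t))\big|\le2K\|f_W-\bar f\|+\frac{K^2}{2p}\le2Ky(t)\le2Ke^{3K^2T}\delta_T .
\end{equation}

\paragraph{Step 3: concentration}
Let $\eta(t)=f_V-\E_gf_V$, and
\[
Z:=\sup_{t\ge0}e^{-t}\|\eta(t)\|\le\|\eta(0)\|+\int_0^\infty e^{-t}\|\dot\eta(t)\|\,\dd t .
\]
The path $v_j$ depends only on $g_j$. Hence $\eta(t)$ and $\dot\eta(t)$ are averages of $p$ independent centred elements of $L^2$. We have $\|\sigma_{v_j}\|\le K$, and $\|\partial_t\sigma_{v_j}\|\le K|\dot v_j|\le2K^3$ by \eqref{eq:frozen} and \eqref{eq:lip}. Therefore $\E_g\|\eta\|^2\le K^2/p$ and $\E_g\|\dot\eta\|^2\le4K^6/p$, which gives $\E_gZ\le(K+2K^3)/\sqrt p$.

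Changing one $g_j$ changes $Z$ by at most $2K/p$. By \eqref{eq:mcd}, with probability at least $1-e^{-z^2}$ we have $Z\le(K+2K^3+\sqrt2Kz)/\sqrt p$, and so
\begin{equation}\label{eq:conc}
\frac{2K}p+\sup_{t\le T}\|\eta(t)\|\le5K^3e^T\,\frac{1+z}{\sqrt p}\qquad\text{for all }T\ge0 .
\end{equation}
The left-hand side is $\delta_T$. Inserting this in \eqref{eq:det} proves the bound of Theorem \ref{thm:main} conditionally on $\tilde\Theta(0)$, and hence unconditionally. \qed

\section{The high-dimensional equations: proof of Theorem \ref{thm:hd}}\label{app:hd}

\subsection{Preliminaries}

Let $H_n$ be the orthonormal Hermite polynomials. For unit vectors $g,g'$, they satisfy $\E_x[H_n(g\cdot x)H_m(g'\cdot x)]=\mathbf 1_{n=m}(g\cdot g')^n$ \cite[Proposition 11.31]{odonnell}.

\begin{lemma}\label{lem:bias}
Let $u\in\Tsp$, $\rho\ge0$, and $s(x)=\E_\xi\,\sigma(u\cdot x+\rho\xi)$ with $\xi\sim\mathcal N(0,1)$. For $g$ uniform on $\mathbb S$,
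\[
\|\E_g\sigma_{u+\rho g}-s\|\le\frac{K\min(1,\rho)}{\sqrt{d-k}} .
\]
\end{lemma}
\begin{proof}
Expand $\sigma(u\cdot x+\rho\xi)=\sum_{n\ge0}c_nH_n(\xi)$, where each $c_n$ is a function of $u\cdot x$. Then $c_0=s$. Since $\sigma$ is bounded by $K$ and $K$-Lipschitz,
\[
\sum_{n\ge1}\|c_n\|^2=\E_x\Var_\xi\,\sigma(u\cdot x+\rho\xi)\le K^2\min(1,\rho^2).
\]
Let $g'$ be an independent copy of $g$. For fixed $g,g'$, the variable $u\cdot x$ is independent of $(g\cdot x,g'\cdot x)$, so
\[
\|\E_g\sigma_{u+\rho g}-s\|^2=\E_{g,g'}\langle\sigma_{u+\rho g}-s,\ \sigma_{u+\rho g'}-s\rangle=\sum_{n\ge1}\|c_n\|^2\,\E(g\cdot g')^n .
\]
The term $n=1$ vanishes, and $|\E(g\cdot g')^n|\le\E(g\cdot g')^2=1/(d-k)$ for $n\ge2$.
\end{proof}

\subsection{Proof of the theorem}

Define $u_i,\rho_i,v_i$ as in Appendix \ref{app:main}, now from $\bar\Theta(t)$. Define $\bar f$ and $h_i$ by \eqref{eq:defs}, but with
\[
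s_j(x)=\E_\xi\,\sigma(u_j\cdot x+\rho_j\xi).
\]
Fields with covariance $\bar\Omega$ can be realised as $\lambda^\star=W^\star x$ and $\lambda_j=u_j\cdot x+\rho_j\xi_j$, where the $\xi_j$ are i.i.d.\ standard Gaussians independent of the projection of $x$ on $\Tsp$. In the equations for neuron $i$, take $\xi_i=g_i\cdot x$ and integrate out the other $\xi_j$, chosen independent of $x$. This turns \eqref{eq:hdode} into \eqref{eq:avg}. Given $\lambda^\star$, the $\sigma(\lambda_j)$ are independent with means $s_j(x)$, so \eqref{eq:bv} holds for $\Risk(\bar\Theta)$.

The new $s_j$ are again deterministic, $G$-invariant and bounded by $K$. Apart from \eqref{eq:avg} and \eqref{eq:bv}, nothing else about them was used to derive \eqref{eq:frozen}, \eqref{eq:beta}, \eqref{eq:det} and \eqref{eq:conc}. These therefore hold with $\bar\Theta$ in place of $\tilde\Theta$. The one change is that $\bar f$ may differ from $\E_gf_V$. By Lemma \ref{lem:bias}, on the event \eqref{eq:conc},
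\begin{equation}\label{eq:hddelta}
\delta_T\le5K^3e^T\,\frac{1+z}{\sqrt p}+\sup_{t\le T}\frac Kp\sum_{j=1}^p\frac{\min(1,\rho_j(t))}{\sqrt{d-k}} .
\end{equation}
Bounding each minimum by $1$ and using \eqref{eq:det} gives the first claim.

For the second claim, \eqref{eq:beta} gives $\rho_j(t)\le e^{3K^2t}\rho_j(0)$. So the last term of \eqref{eq:hddelta} is at most $Ke^{3K^2T}Y$, where $Y$ is the average of the $p$ independent variables $\min(1,\rho_j(0))/\sqrt{d-k}\in[0,1]$. Orthogonal invariance gives $\E\rho_j(0)^2\le L^2(d-k)/d$, so $\E Y\le L/\sqrt d$. By \eqref{eq:mcd}, $Y\le L/\sqrt d+z/\sqrt{2p}$ with probability at least $1-e^{-z^2}$. Apply this bound and \eqref{eq:conc} with $z+1$ in place of $z$. The total failure probability is at most $2e^{-(z+1)^2}\le e^{-z^2}$, and \eqref{eq:det} concludes the proof. \qed

\section{Existence and uniqueness of the solutions}\label{app:wp}

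This appendix only confirms that the solutions named in the theorems are well defined under Assumption \ref{as:act}.

\paragraph{The reduced equations}
In both Appendices \ref{app:main} and \ref{app:hd}, the quantities $\alpha_i,\beta_i$ are defined for all $(u,\rho)\in(\Tsp\times\R)^p$, and are globally Lipschitz by \eqref{eq:lip}. So the system $\dot u=\alpha$, $\dot\rho=\beta$ has a unique global solution. It preserves $\rho_i\ge0$, because $|\beta_i|\le3K^2|\rho_i|$. Setting $M_{ir}=u_i\cdot w_r^\star$ and $q_i=\rho_i^2$ gives a solution of the reduced equations. Step 1 shows that every solution arises in this way.

\paragraph{The overlap equations}
By \eqref{eq:lip}, the flow \eqref{eq:gf} has a unique global solution, and its overlaps solve \eqref{eq:gfode}. We show that there is no other positive semidefinite solution with the same initial value.

Let $\zeta=(\lambda,\lambda^\star)\sim\mathcal N(0,\Omega)$ and $F_i=\sigma'(\lambda_i)\mathcal E$. If $X$ is centred and jointly Gaussian with $\zeta$, Gaussian integration by parts conditionally on $\lambda^\star$ gives
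\[
\E[XF_i]=\Cov(X,\lambda^\star)P^{-1}\E[\lambda^\star F_i]+\sum_j\Cov(X,\lambda_j^\perp)\,\E[\partial_{\lambda_j}F_i]
=:\sum_{a=1}^{p+k}A_{ia}(\Omega)\Cov(\zeta_a,X).
\]
The coefficients $A_{ia}$ do not depend on $X$, and are measurable and locally bounded in $\Omega$. Complete $A$ to a square matrix with $k$ zero rows. Then \eqref{eq:gfode} reads $\dot\Omega=A(\Omega)\Omega+\Omega A(\Omega)^\top$.

Given any solution $\Omega(t)$, solve the linear equation $\dot U=A(\Omega(t))U$, where $U(0)$ stacks $W(0)$ above $W^\star$. The matrices $UU^\top$ and $\Omega$ satisfy the same linear equation with the same initial value, so they are equal. The identity above, with $\zeta=Ux$ and $X$ ranging over the coordinates of $x$, now shows that the first $p$ rows of $U$ solve \eqref{eq:gf}. Hence $\Omega(t)=\Omega(W(t))$.

\end{document}
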